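# Random right-hand sides do not make the conjugate gradient error predictable from rounded Lanczos coefficients

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We study which sequences of Lanczos coefficients the conjugate gradient method can produce, in exact arithmetic, when the right-hand side has no exponentially small eigencomponents. Consider a bounded, uniformly positive definite Jacobi matrix whose entries form a totally ergodic stationary process, with off-diagonal entries bounded away from zero. We show that it can be followed to any fixed mean accuracy for $K$ steps, $K$ large, with a Gaussian right-hand side and a matrix of order $O(K\log K)$. On $\ell^2$ it can be followed forever, with one fixed operator and a Stahl–Totik regular spectral measure.

Two consequences follow. First, there are such problems, with a large but fixed condition number, on which every estimate of the A-norm of the error made with a fixed delay from coefficients of a fixed precision is wrong by a prescribed factor at nearly all steps. Second, there are ergodic Jacobi matrices of positive entropy whose Lyapunov exponent vanishes on the whole spectrum.

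KEY WORDS: conjugate gradient algorithm, Lanczos algorithm, error estimation, random right-hand side, regular measure, Lyapunov exponent.

## 1. Introduction

Let the conjugate gradient (CG) method [7] be applied, with $x_0=0$, to a symmetric positive definite system

$$Ax=b. \tag{1}$$

Write $r_k=b-Ax_k$ and $\epsilon_k=x-x_k$. Let $V_k$ hold the first $k$ Lanczos vectors and let $T_k=V_k^TAV_k$. Bouyouli, Meurant, Smoch and Sadok [3] showed that

$$(V_k^TA^{-1}V_k)^{-1}=T_k-\tau_ke_ke_k^T,\qquad \frac{\|r_k\|^2}{\|\epsilon_k\|_A^2}=\frac1{\gamma_k}-\tau_{k+1},$$

where $\gamma_k$ is the CG step length. They asked whether $\tau_k$ can be well approximated while the iteration runs. Current estimates of $\|\epsilon_k\|_A$ use Gauss or Gauss–Radau quadrature with a delay, see [12, 13].

In the worst case the past says little about the future, because every positive definite Jacobi matrix is the Lanczos matrix of some system. This fact underlies the results on prescribed convergence of Hestenes and Stiefel [7], Scott [16] and Meurant [11]. These constructions do not bound the eigencomponents of $b$ from below. For disordered coefficients, most components are exponentially small in the number of steps.

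There are good reasons to expect a generic $b$ to behave better. Random starting vectors remove Scott's examples for extreme eigenvalues [9], and CG is almost deterministic on well-conditioned Wishart matrices [4]. In infinite dimension, the usual condition excluding exponentially small weights is regularity in the sense of Stahl and Totik [19]. On an interval, regularity forces the coefficients to converge in the Cesàro sense [18]. In the presence of absolutely continuous spectrum, the past coefficients asymptotically determine the future ones, by the theorems of Kotani [8] and Remling [15].

We prove that a generic right-hand side alone gives no such rigidity.

- Any totally ergodic process of coefficients that satisfies the bounds of section 2, for instance an independent one, can be followed to any fixed mean accuracy. This is possible with a regular measure (Theorem 1), and for $K$ steps with a Gaussian $b$ in dimension $O(K\log K)$ (Theorem 2).
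- Every such process can be approximated by ergodic Jacobi matrices with zero Lyapunov exponent on their spectrum (Corollary 1). The approximants can have positive entropy. We know of no earlier example with both properties.
- For the question of [3], there are problems of both generic kinds on which $\tau_k$ cannot be estimated without delay essentially better than by guessing. There are others on which no estimator with a given fixed delay finds the order of magnitude of the error at more than a small proportion of the steps (Theorem 3).

The last result concerns estimators that read the Lanczos coefficients to an arbitrary but fixed relative precision. The examples depend on that precision, and all the results concern long runs.

Section 2 fixes the notation. In section 3 we develop two ways of joining Jacobi matrices while keeping exact control of the eigenvalues and weights. The approximation theorems are proved in section 4 and applied to error estimation in section 5. CG itself is always run in exact arithmetic.

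## 2. The conjugate gradient and Lanczos algorithms

Let $A$ be a diagonal matrix, or a diagonal operator on $\ell^2$, with spectrum in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Put $\kappa=\lambda_+/\lambda_-$. The spectral measure $\mu$ of (1) gives mass $b_i^2$ to the $i$-th diagonal entry of $A$. We call the square root of a mass an *amplitude*. The orthonormal polynomials of $\mu$ satisfy

$$xP_{j-1}=\eta_{j+1}P_j+\alpha_jP_{j-1}+\eta_jP_{j-2}.$$

The Lanczos coefficients $\alpha_j$ and $\eta_{j+1}>0$ form the Jacobi matrix $J$ of $\mu$, whose leading block of order $k$ is $T_k$. Let $J^{(k)}$ be the complementary trailing block. A Schur complement, and the fact that $r_k$ is parallel to the $(k+1)$-th Lanczos vector, give

$$\tau_k=\eta_{k+1}^2\big((J^{(k)})^{-1}\big)_{11},\qquad \varphi_k:=\frac{\|\epsilon_k\|_A^2}{\|r_k\|^2}=(J^{-1})_{k+1,k+1}. \tag{2}$$

Both quantities are *local*. Indeed, $1/x$ is a uniform limit of polynomials on $[\lambda_-,\lambda_+]$. So, to any given accuracy, each is a fixed continuous function of a fixed number of coefficients with indices near $k$.

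A measure whose support $E$ has positive logarithmic capacity is *regular* if $(\eta_2\cdots\eta_{k+1})^{1/k}\to\operatorname{cap}E$.

A *target* is a two-sided random Jacobi matrix $J^*$ with the following properties.

- Its entries $(\alpha_j^*,\eta_{j+1}^*)$ form a stationary process that is totally ergodic, that is, ergodic for every power of the shift.
- The $\eta_j^*$ are bounded below by a positive constant.
- Its spectrum lies in a fixed compact subset of $(\lambda_-,\lambda_+)$.

We measure the distance to a target by

$$d_K(J,J^*)=\frac1K\sum_{j=1}^K\Big(|\alpha_j-\alpha_j^*|+\Big|\log\frac{\eta_{j+1}}{\eta_{j+1}^*}\Big|\Big). \tag{3}$$

The logarithm makes (3) control the convergence curve as well. We have $\|r_k\|/\|r_{k-1}\|=\eta_{k+1}e_k^TT_k^{-1}e_k$, see [3, Theorem 7], and the last factor is local and lies in $[1/\lambda_+,1/\lambda_-]$. Hence a small $d_K$ implies that the logarithms of the residual reduction factors are close in the mean.

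## 3. Joining Jacobi matrices

In this section $0<\theta\le1/16$ and all measures are supported in $[0,1]$.

For a Jacobi matrix $J$ of order $m$, let $\chi_J$ be its characteristic polynomial and $a(J)$ the product of its subdiagonal entries. Let $\omega_J(\lambda)>0$ be the first component of the unit eigenvector for $\lambda$. Let $p^J=(p_0^J,\dots,p_{m-1}^J)^T$ be the vector of its orthonormal polynomials, with $p_0^J=1$. Then $\omega_J(\lambda)p^J(\lambda)$ is that eigenvector, and

$$(xI-J)\,p^J(x)=\frac{\chi_J(x)}{a(J)}\,e_m. \tag{4}$$

The *chain* of matrices $J_t$ with *links* $\zeta_t>0$ is the Jacobi matrix with diagonal blocks $J_t$ in which the entry $\zeta_t$ joins $J_t$ to $J_{t+1}$. The spectral measure of a chain is hard to control. We therefore write down explicit measures whose Jacobi matrices are near chains.

### 3.1. Nearly orthonormal polynomials

**Lemma 1.** *Let $\Phi_j$ be polynomials of degree $j$ with positive leading coefficients. Define the entries of a Jacobi matrix $J^\circ$ by*

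$$x\Phi_{j-1}=\eta^\circ_{j+1}\Phi_j+\alpha_j^\circ\Phi_{j-1}+\text{terms of degree less than }j-1 .$$

*Suppose that for all finitely supported vectors $v$,*

$$(1-4\theta)\|v\|\le\Big\|\sum_jv_j\Phi_j\Big\|_{L^2(\mu)}\le(1+4\theta)\|v\|. \tag{5}$$

*If $\mu$ has $n<\infty$ points, (5) is required for the indices $j<n$, and $\Phi_n$ must vanish at these points. Then the Jacobi matrix $J$ of $\mu$ satisfies*

$$|\alpha_j-\alpha_j^\circ|\le C\sqrt\theta,\qquad |\log(\eta_j/\eta_j^\circ)|\le C\theta$$

*with an absolute constant $C$. Moreover, every product of consecutive $\eta_j$ is within a factor $2$ of the corresponding product of the $\eta_j^\circ$.*

*Proof.* Expand $\Phi_j=R_jP_j+S_jP_{j-1}+\cdots$ in $L^2(\mu)$. The number $R_j$ is the distance from $\Phi_j$ to the polynomials of lower degree, so $|R_j-1|\le4\theta$. Since $R_j^2+S_j^2\le(1+4\theta)^2$, we get $|S_j|\le4\sqrt\theta$. In the finite case $S_n=0$. Comparing the coefficients of $P_j$ and $P_{j-1}$ in $x\Phi_{j-1}$ gives

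$$\eta_{j+1}=\eta_{j+1}^\circ\frac{R_j}{R_{j-1}},\qquad \alpha_j-\alpha_j^\circ=\frac{\eta_{j+1}^\circ S_j-\eta_jS_{j-1}}{R_{j-1}} .$$

The assertions follow, because $\eta_j\le1$ and the ratios $R_j/R_{j-1}$ telescope. ■

When the conclusions of Lemma 1 hold, we say that $J$ is *close* to $J^\circ$. To check (5) we use the matrix $X$ whose entries are the values $\Phi_j(x)$ multiplied by the amplitude at $x$, with one row for each atom $x$. It suffices that $X$ be within $4\theta$ of an orthogonal matrix in operator norm.

### 3.2. Blocks with disjoint spectra

Put $\Gamma(\ell)=\log(144\ell^4/\theta^2)$. The choice of links below uses the fractional moment idea of Aizenman and Molchanov [1].

**Lemma 2.** *Let $J_t=B_t+s_tI$, $1\le t\le q$, where the $B_t$ are Jacobi matrices of order $\ell$ and the $s_t$ are independent and uniform on $[0,\theta]$. There are numbers $\bar\zeta_t\in(0,1)$, depending only on the spectra of $J_1,\dots,J_q$, such that $\mathbb E\log(1/\bar\zeta_t)\le\Gamma(\ell)$ and the following holds almost surely.*

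*Take any links $\zeta_t\le\bar\zeta_t$ and put $\pi_t=\chi_{J_t}/(\zeta_ta(J_t))$. Give each eigenvalue $\lambda$ of each $J_n$ the amplitude*

$$\omega_{J_n}(\lambda)\Big/\prod_{t<n}|\pi_t(\lambda)|. \tag{6}$$

*The Jacobi matrix of this measure is close to the chain of the $J_t$ with links $\zeta_t$. The square root of the total mass lies in $[3/4,5/4]$.*

*Proof.* Let $D_{tn}$ be the distance between the spectra of $J_t$ and $J_n$. Given $s_n$, the variables $D_{tn}$ with $t<n$ are independent. Summing over pairs of eigenvalues gives $\mathbb E(D_{tn}^{-1/2}\mid s_n)\le3\ell^2\theta^{-1/2}$. Put $\zeta=\theta/(36\ell^4)$ and

$$Z_n=1+\sum_{s<n}\ \prod_{t=s}^{n-1}(\zeta/D_{tn})^{1/2},\qquad \bar\zeta_{n-1}=\theta\zeta/Z_n^2 .$$

Then $\mathbb EZ_n\le2$, and Jensen's inequality gives the bound $\Gamma(\ell)$.

Take for the $\Phi_j$ the polynomials $p_i^{J_s}\prod_{t<s}\pi_t$, ordered by degree and followed by $\prod_t\chi_{J_t}$. By (4), the matrix $J^\circ$ of Lemma 1 is the chain.

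Partition $X$ into blocks $X_{ns}$ of order $\ell$. The blocks with $s>n$ vanish and the diagonal blocks are orthogonal. For an eigenvalue $\lambda$ of $J_n$ and $t<n$, relation (4) gives

$$\frac1{|\pi_t(\lambda)|}\le\frac{\|p^{J_t}(\lambda)\|}{|\pi_t(\lambda)|}\le\frac{\zeta_t}{D_{tn}} .$$

Since $\sum_\lambda\omega_{J_n}(\lambda)^2=1$, for $s<n$ we obtain

$$\|X_{ns}\|\le\prod_{t=s}^{n-1}\frac{\zeta_t}{D_{tn}}\le\frac{\theta^{n-s}}{Z_n^2}\prod_{t=s}^{n-1}\frac{\zeta}{D_{tn}}\le\theta^{n-s}.$$

So $X$ is within $2\theta$ of an orthogonal matrix and Lemma 1 applies. The bound on the mass is (5) for $\Phi_0=1$. ■

### 3.3. Blocks with a common spectrum

The amplitudes (6) decay exponentially along the chain. To prevent this, we let the same eigenvalues return in every block, displaced according to a sequence $\xi_n$.

Dyadically ordered eigenvalue sequences were used by Pöschel [14] to produce exponential localization. Ours is tuned so that the decay is summable but slower than exponential. Its closure is a generalized Julia set, compare [2].

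**Lemma 3.** *Let $c\ge100$ and $c_u=4^uc$. Let $\Pi(d)$ be the product of the numbers $2c_u$ over the positions $u\ge0$ of the ones in the binary expansion of $d$. There are points $\xi_0,\xi_1,\ldots$ in $[-2c,2c]$ such that, for either sign and whenever the indices are nonnegative,*

$$\tfrac12\,\Pi(d)\le\prod_{s=1}^d|\xi_n-\xi_{n\pm s}|\le2\,\Pi(d). \tag{7}$$

*Their closure $E_0$ is a Cantor set of Lebesgue measure zero and capacity one, with a continuous Green function. Moreover*

$$\sum_{d\ge1}\frac1{\Pi(d)}\le\frac1c,\qquad 1\le\Pi(d)\le\exp\big(C(c)\log^2(d+1)\big). \tag{8}$$

*Proof.* Put $F_0(z)=z$ and $F_{u+1}=F_u^2-c_u^2$, and let

$$E_0=\{z\in\mathbb C:\ |F_u(z)|\le2c_u\text{ for all }u\}.$$

The two maps $w\mapsto\pm(c_u^2+w)^{1/2}$ send the disc $|w|\le2c_{u+1}$ into the disc $|z|\le2c_u$. They have disjoint images, take real points to real points, and have derivatives bounded by $1/c_u$. Hence $E_0$ is a real Cantor set of measure zero. Its points correspond bijectively to the sequences of signs of $F_0,F_1,\dots$, and the value of $F_u$ is determined by the signs in positions $u$ and above. On $E_0$ we have $|F_u^2-c_u^2|\le8c_u$, so

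$$\big|\log(|F_u|/c_u)\big|\le5/c_u. \tag{9}$$

Consider the functions $2^{-u}\log\max(|F_u|,2c_u)$. Consecutive ones differ by $O(2^{-u}\log c_u)$ uniformly on $\mathbb C$. Their limit is continuous, zero on $E_0$, harmonic elsewhere, and equal to $\log|z|+o(1)$ at infinity. It is therefore the Green function, and $\operatorname{cap}E_0=1$.

Let $\xi_n$ be the point of $E_0$ at which $F_u$ is negative exactly when the $u$-th binary digit of $n$ is one. These points are dense in $E_0$. Put $Q_u=\prod_{i<u}2c_i$ and $\Delta_u=2c_u/Q_u$. Since $Q_{u+1}=Q_u^2\Delta_u$, induction gives

$$\prod_{i<u}\Delta_i^{2^{u-1-i}}=Q_u. \tag{10}$$

Let $I$ be a dyadic block $[h2^u,(h+1)2^u)$ of integers that does not contain $n$. The $2^u$ points $\xi_t$, $t\in I$, share one value of the monic polynomial $F_u$. Hence $\prod_{t\in I}(\xi_n-\xi_t)=F_u(\xi_n)-F_u(\xi_{t_0})$ for any $t_0\in I$. Let $v\ge u$ be the first position from $u$ on at which the digits of $n$ and $t_0$ differ. Factoring differences of squares and using (9), we get

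$$\prod_{t\in I}|\xi_n-\xi_t|=\frac{|F_v(\xi_n)-F_v(\xi_{t_0})|}{\prod_{u\le i<v}|F_i(\xi_n)+F_i(\xi_{t_0})|}=Q_u\Delta_v\,e^{y},\qquad |y|\le7/c_u .$$

Let $\nu(s)$ be the exponent of $2$ in $s$. By (10), $Q_u\Delta_v=\prod_{t\in I}\Delta_{\nu(n-t)}$.

Every interval of nonnegative integers is a disjoint union of dyadic blocks, at most two of each length. So the product in (7) is within a factor $e^{19/c}<2$ of $\prod_{s=1}^d\Delta_{\nu(s)}$. For $d=2^u$ the latter equals $Q_u\Delta_u=2c_u$. Since $\nu(2^u+s)=\nu(s)$ for $0<s<2^u$, it equals $\Pi(d)$ in general. This proves (7).

Finally, $\sum_{d\ge1}1/\Pi(d)=\prod_u(1+1/(2c_u))-1\le1/c$. The second part of (8) follows from the definition. ■

Let $\mathcal F$ be a finite family of Jacobi matrices with a common spectrum. We denote by $\Omega(\mathcal F)$ the largest ratio $\omega_J(\lambda)/\omega_{J'}(\lambda)$ with $J,J'\in\mathcal F$. We transfer the sequence $\xi_n$ to the neighbourhood of each eigenvalue by a polynomial mapping, a device familiar from [5].

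**Lemma 4.** *Let the matrices of $\mathcal F$ have order $m\ge2$ and characteristic polynomial $\chi$, with zeros $\lambda_i\in[\theta,1-\theta]$ at mutual distances at least $g$. Take $c=100\,\Omega(\mathcal F)/\theta$ in Lemma 3. Let $\rho>0$ satisfy*

$$\zeta:=\rho\big/\min_{J\in\mathcal F}a(J)\le\frac{\theta g}{4cm}, \tag{11}$$

*and put $\pi=\chi/\rho$. Then $\pi$ takes each value in $[-2c,2c]$ exactly once within distance $4c\zeta$ of each $\lambda_i$.*

*Let $x_{n,i}$ be the point near $\lambda_i$ where $\pi=\xi_n$. For a finite or infinite sequence $J_0,J_1,\ldots$ in $\mathcal F$, give $x_{n,i}$ the amplitude*

$$\omega_{J_n}(\lambda_i)\Big/\prod_{t<n}|\xi_n-\xi_t|. \tag{12}$$

*The Jacobi matrix of this measure is close to the chain of the $J_n$ with links $\rho/a(J_n)$. The square root of the total mass lies in $[3/4,5/4]$.*

*Proof.* Fix $J\in\mathcal F$, with unit eigenvectors $\psi_i$ and first components $\omega_i$. Let $L_i$ be the Lagrange polynomials of the nodes $\lambda_i$. Checking at the nodes, and then using (4), we find

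$$L_i(x)=\omega_i\psi_i^Tp^J(x)=\frac{\rho\,\pi(x)}{a(J)}\,\frac{\omega_i\,\psi_i^Te_m}{x-\lambda_i}.$$

For $|x-\lambda_i|\le4c\zeta\le\theta g/m$, the product formula for $L_i$ gives $|L_i(x)-1|\le2\theta$. On this interval we thus have $|\pi(x)|\ge|x-\lambda_i|/(2\zeta)$. At its two ends $|\pi|\ge2c$, with opposite signs. As $\pi$ has degree $m$, the first assertion follows.

By (4), the component of $\omega_ip^J(x_{n,i})$ orthogonal to $\psi_i$ has norm at most $4c\zeta/g\le\theta/m$. Its component along $\psi_i$ is $L_i(x_{n,i})$. Hence the matrix $Y_n(J)$ with rows $\omega_ip^J(x_{n,i})^T$ is within $3\theta$ of an orthogonal matrix.

Take for the $\Phi_j$ the polynomials $p_i^{J_s}\prod_{t<s}(\pi-\xi_t)$, followed in the finite case by $\prod_t(\pi-\xi_t)$. Since $m\ge2$, the constants $\xi_t$ affect only the terms of lower degree in Lemma 1. So $J^\circ$ is the stated chain.

Again $X_{ns}=0$ for $s>n$. For $s\le n$ we have, up to a sign,

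$$X_{ns}=\operatorname{diag}\Big(\frac{\omega_{J_n}(\lambda_i)}{\omega_{J_s}(\lambda_i)}\Big)\,Y_n(J_s)\Big/\prod_{t=s}^{n-1}(\xi_n-\xi_t).$$

By (7), $\|X_{ns}\|\le4\Omega(\mathcal F)/\Pi(n-s)$ for $s<n$. By (8), the part of $X$ below the block diagonal has norm at most $4\Omega(\mathcal F)/c\le\theta$. This proves (5), and with it the remaining assertions. ■

## 4. Following a target with a generic right-hand side

We begin with the infinite-dimensional result. The operator depends on the law of the target but not on its realization.

**Theorem 1.** *Let $J^*$ be a target and $\delta>0$. There are a constant $C$, numbers $b_i^0\ge\exp(-C\log^2(i+1))$ and a diagonal operator $A$ on $\ell^2$ with the following properties. The spectrum $E\subset[\lambda_-,\lambda_+]$ of $A$ is a Cantor set of Lebesgue measure zero and positive capacity, with a continuous Green function. For almost every realization of $J^*$ there is a vector $b\in\ell^2$, depending measurably on it, such that*

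1. *$b_i^0\le b_i\le Cb_i^0$ for all $i$;*
2. *the spectral measure is regular; more precisely, any product of $k$ consecutive $\eta_j$ is within a factor $C$ of $(\operatorname{cap}E)^k$;*
3. *$\limsup_{K\to\infty}d_K(J,J^*)\le\delta$.*

*Proof.* By scaling we may take $\lambda_+=1$. Let $\theta$ be small. The constants implied by $O(\cdot)$ in this proof depend only on the target. Each step moves the eigenvalues by $O(\theta)$, so they stay in a compact subset of $(\lambda_-,1)$.

Rounding the entries of the target changes (3) by $O(\theta)$ and preserves total ergodicity. We may therefore assume that they take finitely many values. We call $\log(1/\zeta)$ the *cost* of a link $\zeta$.

*Step 1: a common spectrum.* Choose $\ell$ so that $\Gamma(\ell')\le\theta^2\ell'$ for all $\ell'\ge\ell$. Cut the target into consecutive diagonal blocks of order $\ell$, called letters. They form an ergodic process over a finite alphabet.

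For large $q$, fix a list of letters $B_1,\dots,B_q$ whose proportions approximate their probabilities. To every word $w$ of $q$ letters assign a permutation of the list that agrees with $w$ in as many places as possible. By the ergodic theorem, the expected proportion of disagreements is at most $\theta$ if $q$ is large.

Attach independent shifts to $B_1,\dots,B_q$ and apply Lemma 2 to each permutation. For each of them the expected total cost of the links $\bar\zeta_t$ is at most $q\Gamma(\ell)$. By Fubini's theorem we can fix the shifts so that the same bound holds on average over $w$. By Markov's inequality, the cost is then at most $\theta q\ell$ outside a set of words of probability at most $\theta$. Reassign these exceptional words to one of the good permutations.

Lemma 2 now associates with each word a Jacobi matrix $S_w$ of order $n_1=q\ell$. Their family $\mathcal S$ has three properties.

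- All the $S_w$ have the same spectrum.
- The sum in (3), taken over the entries of $S_w$ and of the corresponding block of the target, has expectation $O(\sqrt\theta\,n_1)$.
- The numbers $\log a(S_w)$ differ by at most $\theta n_1+\log4$.

*Step 2: long blocks with comparable amplitudes.* Apply Lemma 2 to $M$ matrices $S_1,\dots,S_M$ of $\mathcal S$, with new shifts. The numbers $\bar\zeta_t$ do not depend on which members of $\mathcal S$ are used.

With probability at least $3/4$, their total cost is at most $4M\Gamma(n_1)$. With probability at least $3/4$, all $m=Mn_1$ shifted eigenvalues are separated by $g=g_0/M^2$, for a suitable $g_0>0$ independent of $M$. Fix shifts with both properties, and use the links

$$\zeta_t=\bar\zeta_t\,\min_{S\in\mathcal S}a(S)\big/a(S_t).$$

Their total cost is $O(\theta m)$. With these links, the polynomials $\pi_t$ in (6) do not depend on the choice of $S_1,\dots,S_M$.

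As that choice varies, we obtain a family $\mathcal F$ of order $m$ with a common spectrum. By (6) and the bound on the total mass, $\Omega(\mathcal F)\le2\Omega(\mathcal S)$. The ratio of any two values of $a$ on $\mathcal F$ is also bounded independently of $M$.

*Step 3: the infinite chain.* Choose $\rho$ with equality in (11). By Step 2, the cost of each link $\rho/a(J)$, $J\in\mathcal F$, grows only logarithmically with $M$. It is thus at most $\theta m$ for large $M$.

Each group of $M$ consecutive words of the target selects a matrix $J_n\in\mathcal F$, $n\ge0$. Let $J^\circ$ be their chain with these links. The cost bounds, and the ergodic theorem for the words, give almost surely

$$\limsup_{K\to\infty}d_K(J^\circ,J^*)=O(\sqrt\theta). \tag{13}$$

Let $A$ have the diagonal entries $x_{n,i}$ of Lemma 4, ordered by $nm+i$. Let $b$ have the components (12). Assertion 3 follows from (13) and Lemma 4 when $\theta$ is small. By (7), the components are within constant factors of $1/\Pi(n)$, so (8) gives assertion 1.

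Finally, $E=\pi^{-1}(E_0)$, and $\pi'$ does not vanish on $E$. So $E$ is a Cantor set of measure zero. Its Green function is $m^{-1}g_{E_0}\circ\pi$, and $\operatorname{cap}E=\rho^{1/m}$. The subdiagonal entries of one block of $J^\circ$, together with the following link, have product exactly $\rho$. Since $J$ is close to $J^\circ$, assertion 2 follows. ■

For an ergodic Jacobi matrix with bounded entries and $\eta_j$ bounded away from zero, the Lyapunov exponent is nonnegative. It is given by the Thouless formula

$$L(z)=\int\log|z-x|\,d\mathcal N(x)-\mathbb E\log\eta_1,$$

where the density of states $\mathcal N$ is a probability measure on the spectrum, see [17].

**Corollary 1.** *Every target has, for every $\delta>0$, a stationary ergodic coupling with a two-sided Jacobi matrix such that*

$$\mathbb E\big(|\alpha_1-\alpha_1^*|+|\log(\eta_2/\eta_2^*)|\big)\le\delta$$

*and such that the Lyapunov exponent of the new matrix vanishes at every point of its spectrum. Its entries are bounded and its off-diagonal entries are bounded away from zero. In particular, such matrices can have positive Kolmogorov–Sinai entropy.*

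*Proof.* Take a realization of the target that is generic for its law and satisfies Theorem 1. Take a weak limit of the empirical measures of the shifts of $(J^*,J)$. Almost all its ergodic components have the law of the target as first marginal. We choose one of these that satisfies the stated inequality.

The second matrix is almost surely a limit of shifts of $J$, so its spectrum is contained in $E$, see [10]. By assertion 2 of Theorem 1, $\mathbb E\log\eta_1=\log\operatorname{cap}E$.

Thus $L-g_E$ is harmonic outside $E$, including at infinity, where it vanishes. Its lower limits on $E$ are nonnegative, since $L\ge0$ and $g_E$ is continuous. The minimum principle gives $L=g_E$ outside $E$. Subharmonic functions that agree almost everywhere in the plane are equal, so $L=0$ on $E$.

Suppose now that the target is finite-valued with positive entropy. Rounding the new entries to the nearest target values defines a factor that differs from the target at a given site with probability $O(\delta)$. By Fano's inequality its entropy is positive for small $\delta$. ■

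We now turn to finite matrices. We spend a small proportion of the steps on making all amplitudes comparable.

**Theorem 2.** *Let $J^*$ be a target and $\delta>0$. There is a constant $C$ such that, for almost every realization and all sufficiently large $K$, there is a diagonal matrix $A$ of order at most $CK\log K$, with spectrum in $[\lambda_-,\lambda_+]$, for which a standard Gaussian vector $b$ gives*

$$d_K(J,J^*)\le\delta$$

*with probability at least $1-1/K$.*

*Proof.* Keep the objects of the proof of Theorem 1. Fix a large integer $R$ and put $N=\lceil K/(Rm)\rceil$ and $m'=Nm$. Call a positive quantity *moderate* if its logarithm is $O(\log^2K)$. Implied constants may now depend on everything except $K$ and the realization.

*Step 1: repeated amplitudes.* Apply Lemma 4 to all sequences of length $N$ in $\mathcal F$. This gives a family $\mathcal F'$ of order $m'$ with common characteristic polynomial

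$$\tilde\chi=\rho^N\prod_{n<N}(\pi-\xi_n).$$

Both $\Omega(\mathcal F')$ and the ratios of the values of $a$ on $\mathcal F'$ are bounded independently of $K$.

Let $\tilde\lambda_i$ be the zeros of $\tilde\chi$, and let $\omega_i$ be the amplitudes of one fixed member of $\mathcal F'$. By (7), (8) and (12), the following are moderate: the $\omega_i$, the numbers $|\tilde\chi'(\tilde\lambda_i)|/\rho^N$, and the least distance between the $\tilde\lambda_i$. For the last of these, divide (7) for two consecutive values of $d$.

Put $\sigma=\exp(-\log^3K)$. The matrices $J_N,\dots,J_{(R+1)N-1}$ selected by the target define $R$ members of $\mathcal F'$. Apply Lemma 4 to these with $\zeta=\sigma^2$, which satisfies (11) for large $K$.

We obtain a measure $\mu'$ with $R$ points within $O(\sigma^2)$ of each $\tilde\lambda_i$. Their amplitudes are within constant factors of $\omega_i$. Its Jacobi matrix follows rows $m'+1,\dots,(R+1)m'$ of $J^\circ$ to within an absolute multiple of $\sqrt\theta$, except at $R-1$ links of total cost $o(K)$.

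*Step 2: comparable masses.* Introduce

$$z_i=\tilde\lambda_i+\frac{\sigma\omega_i\rho^N}{|\tilde\chi'(\tilde\lambda_i)|},\qquad G(x)=\frac1{\sigma\rho^N}\prod_{i=1}^{m'}(x-z_i).$$

Each displacement $z_i-\tilde\lambda_i$ is $\sigma$ times a moderate number. Let $L_l$ be the Lagrange polynomials of the $z_l$. At a point $x$ of $\mu'$ near $\tilde\lambda_i$ we then have, uniformly,

$$|G(x)|=(1+o(1))\,\omega_i,\qquad L_i(x)=1+o(1),\qquad L_l(x)=o(1/K)\quad(l\ne i). \tag{14}$$

Let $\mu_0$ give the same mass $W$ to every $z_i$, and put $\mu=\mu_0+G^{-2}\mu'$. By (14), all masses of $\mu$ lie between two positive constants.

Take for the $\Phi_j$ the $m'$ orthonormal polynomials of $\mu_0$, followed by $G$ times those of $\mu'$ and by the node polynomial of $\mu$. The second group is orthonormal for $\mu$ and vanishes at the $z_i$. By (14) and Lagrange interpolation, every $f$ of degree less than $m'$ satisfies

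$$\int f^2G^{-2}\,d\mu'\le\frac{C'}W\int f^2\,d\mu_0,$$

with $C'$ independent of $K$ and $W$. So (5) holds if $W$ is a large constant. By Lemma 1, the Jacobi matrix of $\mu$ is close to that of $\mu'$ after its first $m'$ rows.

The first $m'$ subdiagonal entries are at most $1$. Comparing the leading coefficients of $\Phi_0$ and $\Phi_{m'}$ shows that their product is at least $\sigma\rho^N/(4\sqrt{Wm'})$. The first $m'$ rows therefore contribute at most $C''/R+o(1)$ to $d_K$, with $C''$ independent of $R$.

*Step 3: a Gaussian vector.* The measure $\mu$ has $(R+1)m'=O(K)$ points, with masses $w_i$. Let $A$ have these points as eigenvalues, with multiplicities $\lceil tw_i\rceil$, where $t$ is a large constant times $\log K$.

For a Gaussian $b$, the masses of the spectral measure are chi-squared variables with these numbers of degrees of freedom. With probability at least $1-1/K$, all of them lie between $(1-\theta)tw_i$ and $(1+\theta)tw_i$. Lemma 1, applied to the orthonormal polynomials of $t\mu$, shows that the Lanczos matrix is then close to the Jacobi matrix of $\mu$.

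In view of (13), it remains to take $\theta$ small, then $R$ large, then $K$ large. ■

## 5. Estimating $\tau_k$ and $\|\epsilon_k\|_A$

Since $\|r_k\|$ is known, estimating $\|\epsilon_k\|_A^2$ amounts to estimating $\varphi_k$. An *estimator with delay $d$ and precision $u>0$* is any sequence of functions $y_k$ of the integers

$$\lfloor u^{-1}\log\alpha_j\rfloor,\quad\lfloor u^{-1}\log\eta_{j+1}\rfloor,\qquad j\le k+d. \tag{15}$$

No limit is placed on its cost, and it may be designed with full knowledge of the law of $(A,b)$. Given $F>1$, it *succeeds* at step $k$ if $y_k$ is within a factor $F$ of the quantity estimated.

**Theorem 3.** *Let $F>1$ and $\delta>0$, and consider either of the following cases.*

*(a) The quantity is $\tau_k$, the delay is $0$, the interval $[\lambda_-,\lambda_+]$ is arbitrary, and $p_0=2\log F/\log\kappa$.*

*(b) The quantity is $\varphi_k$, the delay $d$ is arbitrary, the interval is a suitable one depending only on $F,d,\delta$, and $p_0=0$.*

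*Then the following hold for every precision $u>0$.*

1. *There are a fixed operator $A$ and a random vector $b$, as in Theorem 1, for which every estimator almost surely succeeds on a set of steps of upper density at most $p_0+\delta$.*
2. *There are random diagonal matrices of order $O(K\log K)$, with spectrum in $[\lambda_-,\lambda_+]$, such that, for an independent standard Gaussian $b$, the probability of more than $(p_0+\delta)K$ successes in the first $K$ steps tends to zero as $K\to\infty$, uniformly over all estimators.*

*Proof.* We build a target from independent, identically distributed, finite-valued variables $Y_j$. Its entries with the indices in (15) will depend only on the $Y_j$ with $j\le k+d$. Let $f_k^*$ be the relevant quantity (2) for the two-sided target.

We shall find $F'>F$ and an integer $H$ with the following property. If $f_k^*$ is within a factor $F'$ of a number $y$, then one of two events occurs:

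- a stationary event $\mathcal E_k$, not depending on $y$, of probability less than $\delta/5$;
- an event $\mathcal G_k(y)$, determined by $Y_{k+d+1},\dots,Y_{k+d+H}$, of probability at most $p_0+\delta/5$.

In case (a), let $\alpha_j^*=Y_j$ be uniform on the $q$ points $\lambda_-\kappa^{i/(q+1)}$, $1\le i\le q$, and let $\eta_j^*=\eta$ be constant. As $\eta\to0$, we have $\tau_k^*Y_{k+1}/\eta^2\to1$ uniformly. An accurate $y$ therefore confines $\log Y_{k+1}$ to an interval of length $2\log F'+o(1)$. The property holds with $H=1$ and $\mathcal E_k$ empty, if $q$ is large, $\eta$ is small and $F'$ is near $F$.

In case (b), let $Y_j=4^H$ with probability $p$, and $Y_j=1$ otherwise. Let $J^*=UU^T$, where $U$ is unit lower bidiagonal with $U_{j+1,j}=\frac12(Y_j/Y_{j-1})^{1/2}$. A bounded diagonal similarity turns $U$ into the identity plus half the shift. So $U$ and $U^{-1}$ are uniformly bounded, and we choose $(\lambda_-,\lambda_+)$ to contain the resulting spectral bounds. We have

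$$\varphi_k^*=\|U^{-1}e_{k+1}\|^2=\sum_{i\ge0}4^{-i}\,Y_{k+i}/Y_k .$$

Let $i_k$ be the least $i\ge0$ with $Y_{k+i}=4^H$. Let $\mathcal E_k$ be the event that $i_k\le d$ or $i_k>H$. Its probability is at most $(d+1)p+(1-p)^H$.

Outside $\mathcal E_k$ we have $1\le4^{i_k-H}\varphi_k^*\le3$. With $F'=2F$, an accurate $y$ thus confines $i_k$ to a set of at most $1+\log_4(12F^2)$ integers in $(d,H]$. Let $\mathcal G_k(y)$ be the event that $Y_{k+i}=4^H$ for some $i$ in this set. The property holds if $p$ is small and then $H$ is large.

In both cases, multiply the target by a number near $1$ so that the logarithm of no entry is a multiple of $u$. This preserves the property.

Apply Theorem 1 or Theorem 2 with a tolerance small enough that $d_{K+d}(J,J^*)\le\delta_1$, where $\delta_1$ is chosen below. In the first setting this holds almost surely for all large $K$. In the second it holds with probability tending to one.

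If $\delta_1$ is small and $K$ is large, locality shows that the true quantity is within a factor $F'/F$ of $f_k^*$ at all but $\delta K/5$ of the first $K$ steps. By the ergodic theorem, $\mathcal E_k$ occurs at no more than $\delta K/5$ of them. Every other success implies $\mathcal G_k(y_k)$.

The data (15) of $J$ may carry information about the future of the target, so we use a union bound. These data equal those of $J^*$ plus an integer vector $z$ with $2(K+d)$ entries. Because the finitely many target values avoid the rounding boundaries, $\|z\|_1\le s:=\lceil C_1\delta_1K\rceil$, with $C_1$ independent of $\delta_1$.

Fix such a vector $z$. Let $y_k^z$ be the output of the estimator on the data of $J^*$ plus $z$. It depends only on the $Y_j$ with $j\le k+d$. Given these variables, $\mathcal G_k(y_k^z)$ has probability at most $p_0+\delta/5$. Azuma's inequality, applied on each residue class of $k$ modulo $H$, gives for large $K$

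$$\mathbb P\Big(\mathcal G_k(y_k^z)\text{ occurs for more than }(p_0+2\delta/5)K\text{ indices }k\le K\Big)\le He^{-c_1K},$$

where $c_1>0$ depends only on $\delta$ and $H$.

There are at most $2^s\binom{2(K+d)+s}{s}$ vectors $z$. This is less than $e^{c_1K/2}$ if $\delta_1$ is small and $K$ is large. The union bound gives assertion 2, and the Borel–Cantelli lemma gives assertion 1. ■

**Remarks:**

1. The proportion in case (a) is essentially that of a guess. By (2), $\tau_k$ lies between $\eta_{k+1}^2/\lambda_+$ and $\eta_{k+1}^2/\lambda_-$. This range is covered by $\lceil1/p_0\rceil$ intervals with endpoint ratio $F^2$. Apart from the rounding of $\eta_{k+1}$, choosing one of them at random succeeds with probability at least $1/\lceil1/p_0\rceil$.
2. In assertion 1 the estimator may know every eigenvalue exactly, and every component of $b$ up to one constant factor. Randomized estimators are also covered, by conditioning on their random choices.
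3. Theorem 3 is consistent with the Gauss and Gauss–Radau bounds. These enclose the error tightly once the delay is large enough in terms of $\kappa$, whereas in case (b) the delay is fixed before $\kappa$.
4. The spectra constructed here consist of very tight clus,ters and the values of $K$ required are very large. The theorems limit what can be proved for general matrices. They do not describe typical practical problems.

## 6. Conclusion

Neither a Gaussian right-hand side nor regularity of the spectral measure prevents the Lanczos coefficients from following an arbitrary target in the mean. This answers negatively one form of the question raised in [3]. No rule that reads the coefficients to a fixed precision can reliably approximate $\tau_k$ without delay, or the A-norm of the error with a fixed delay, on all positive definite problems. This remains true when the right-hand side is random and the rule is only required to work at a fixed positive proportion of the steps.

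Our argument does not apply to estimators that read the exact coefficients, since it relies on counting their possible roundings. We do not know whether, for every regular measure with support of positive capacity, the exact past asymptotically determines $\tau_k$ at most steps.
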